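# Servant of Strategic Masters: Priority shifting when beliefs and utilities are private

Claude

*Autonomous unpublished manuscript*

## Abstract

Critch and Russell showed that a Pareto-optimal agent serving several principals shifts priority toward those whose priors predict its observations. They assumed that the priors are common knowledge, and asked how to do without that assumption. We determine what is possible when $k$ principals can misreport both priors and utilities. The setting has finitely many states, at least three outcomes, full-support priors, state-independent utilities with a unique favorite outcome, and no money.

First, every measurable, strategyproof, unanimous randomized mechanism is a *wagering dictatorship* at almost every profile of priors. The priors and the realized state determine a lottery over the principals, and the winner gets her favorite outcome. This extends the Gibbard–Hylland theorem to differing priors, and Bahel and Sprumont's top-selection theorem to randomized mechanisms.

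Second, suppose the priors are nearly mutually singular, so that each principal could expect her favorite outcome with probability near 1. The best probability that such mechanisms can guarantee to every principal, uniformly over finite state spaces, tends to exactly $2/k$ as the priors approach singularity.

## 1 Introduction

An AI system with several owners must learn from them what they want and what they believe. *How can it serve them if they may lie about both?*

Critch and Russell (2017) describe the ideal when no one lies. A Pareto-optimal agent multiplies each principal's weight by the probability that her prior assigned to its observations. In effect it settles bets among its principals, and a principal who is proved right may end up with nearly all the authority. The authors identify common knowledge of the priors as a critical assumption and propose removing it as future work. Their agent can indeed be manipulated, even in their own cake example (Section 3.2).

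One safe alternative is to choose a principal at random and obey her. This gives each of $k$ principals a $1/k$ share of control and ignores the evidence. With a common prior, fixed lotteries over the principals are the only unanimous mechanisms that make honesty a dominant strategy. With differing priors there are more, because principals are willing to bet.

We show that, for state-independent utilities over at least three outcomes, betting for control is all that differing priors add (Theorem 1). The bets must also satisfy a condition stronger than ordinary truthfulness, since a principal cares which rival wins when she does not. We then find the worst-case limit of such bets over unrestricted priors. They can double the $1/k$ guarantee of a random dictatorship, and can do no better (Theorem 5). Thus an agent with two principals can hand control to whichever is proved right, while an agent with three or more cannot always do so.

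### 1.1 Related work

**Shared agents.** Harsanyi's (1955) aggregation theorem was extended to sequential decisions with differing priors by Critch (2017), Critch and Russell (2017), and Desai, Critch and Russell (2018). These papers take priors and utilities as given.

**Random dictatorship.** Gibbard (1977) proved the random dictatorship theorem for ordinal reports, and Hylland (1980) for cardinal ones. See also Dutta, Peters and Sen (2007, with their 2008 erratum) and Nandeibam (2013). In these results everyone evaluates the same lottery. Here each principal evaluates a different one. We borrow induction by merging voters from Sen (2011). Mixed derivatives were used to study cardinal mechanisms by Barberà, Bogomolnaia and van der Stel (1998).

**Social choice under uncertainty.** The closest work is Bahel and Sprumont (2020). They show that a *deterministic* strategyproof, unanimous rule selects some principal's favorite outcome in each state, and they describe completely how states are assigned. In particular, each state has at most two possible owners. Panda and Pramanik (2026) study obvious strategyproofness in the same deterministic model. The randomized case does not reduce to this one: Section 3.6 gives mechanisms that are not mixtures of deterministic strategyproof, unanimous rules.

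**Wagering.** Kilgour and Gerchak (2004) and Lambert et al. (2008) build truthful bets from differences of proper scores, and Witkowski et al. (2023) use such bets to select a forecaster. With equal stakes, a single weighted-score wager can at most double a participant's share. Our upper bound assumes no functional form. Our matching construction is a score difference on the Scheffé event familiar from density estimation (Devroye and Lugosi, 2001).

## 2 Notation

The principals are $N=\{1,\dots,k\}$, with $k\ge2$. The set $\Omega$ of states and the set $X$ of outcomes are finite, with $|\Omega|\ge2$ and $|X|\ge3$.

A *prior* is a strictly positive probability row vector on $\Omega$. A *utility* is a column vector $v\in\mathbb R^X$ with a unique maximizer $t(v)$, its *top*. We write $C_a$ for the utilities with top $a$, and
$$W_{ac}=\{w\in\mathbb R^X:\ w(a)=w(c)>w(x)\text{ for all }x\ne a,c\}$$
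for the wall between $C_a$ and $C_c$. The unit vector at $a$ is $e_a$.

An *act* is an $\Omega\times X$ stochastic matrix $f$. A principal with prior $p_i$ and utility $u_i$ sees it as the lottery $p_if$, worth $p_ifu_i$. For $\xi\in\mathbb R^\Omega$, the matrix $\xi[a]$ has column $a$ equal to $\xi$ and all other columns zero. Profiles are written $p$ and $u$, and $t_j=t(u_j)$. "Almost every" refers to Lebesgue measure.

## 3 Formalism

*N.B.: Utilities here depend only on the outcome, which is a special case of Critch and Russell's model. Our necessary conditions apply, on this domain, to any mechanism defined on a larger one. Our constructions require the restriction.*

### 3.1 Serving principals who may lie

**Definition (Mechanisms).** A *mechanism* assigns an act $\varphi(p,u)$ to each profile of reports, and is Borel measurable in $p$ for each $u$. It is *strategyproof* if, for all profiles, principals and alternative reports,
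$$p_i\,\varphi(p,u)\,u_i\ \ge\ p_i\,\varphi\big((p_i',p_{-i}),(u_i',u_{-i})\big)\,u_i .$$
It is *unanimous* if $\varphi(p,u)=\mathbf 1[a]$ whenever every top is $a$.

Unanimity is a weak consequence of Pareto-optimality.

### 3.2 Example: lying about the cake

In Critch and Russell's example, Alice and Bob each value no cake, half a cake and a whole cake at 0, 20 and 30. Alice thinks the cake is red with probability 0.9, and Bob thinks it is green with probability 0.9. With equal initial weights, the Pareto-optimal agent gives a red cake to Alice and a green cake to Bob. Each expects 27.

Suppose Alice reports that the colors are equally likely. She still receives a red cake. After green, the weights are proportional to $(0.5,0.9)$, so splitting scores 28 while giving the cake to Bob scores 27. The lie raises her expectation to 29.

The strategyproof mechanism of Theorem 5(b) instead gives the cake to the better predictor with probability 0.9. Each principal then expects 24.6, compared with 20 from splitting and 15 from a coin toss.

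### 3.3 Characterizing strategyproof agents

**Definition (Honest share rules).** A *share rule* consists of Borel maps $p\mapsto s_j(p)\in[0,1]^\Omega$ with $\sum_js_j(p)=\mathbf 1$ for almost every $p$. It is *exact* if this holds for every $p$. It is *honest* if
$$p_i\cdot s_j(p)\ \le\ p_i\cdot s_j(p_i',p_{-i})\qquad\text{for all }i\ne j,\ p,\ p_i'. \tag{1}$$

So a truthful report minimizes the expected share of each rival separately.

**Theorem 1 (Wagering dictatorship theorem).**

*(a) For every strategyproof, unanimous mechanism $\varphi$ there is an honest share rule $s$ such that, for each $u$ and almost every $p$,*
$$\varphi(p,u)=\sum_j s_j(p)[t_j]. \tag{2}$$

*(b) For every exact honest share rule, (2) defines a strategyproof, unanimous mechanism.*

In words, outside a null set the agent must

1. select a principal by a lottery that depends only on the reported priors and the state, and
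2. implement her favorite outcome, however attractive a compromise may be.

*Proof.* Part (a) is proved in the appendix. For (b), unanimity is clear. If $i$ reports prior $p_i'$ and any utility, her expected utility is at most
$$u_i(t_i)-\sum_{j\ne i}\big(p_i\cdot s_j(p_i',p_{-i})\big)\big(u_i(t_i)-u_i(t_j)\big),$$
with equality if she reports her true top. By (1), truthfulness minimizes every term of the sum. ∎

To apply this to sequential decisions, let $X=\mathcal A^n$ be the set of action sequences. Let a state specify each observation $o_\tau$ as a function of the earlier actions. Every policy then induces an act.

**Corollary 2 (No shifting after the first action).** *Suppose all utilities on action sequences are allowed, and a strategyproof, unanimous mechanism always returns an act induced by a policy. Then for almost every $p$, the shares $s_j(p)(\omega)$ depend on $\omega$ only through $o_1$.*

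*Proof.* Give $j$ the top $b$ and everyone else the top $a$, where these sequences begin with different actions. By (2), $s_j(p)(\omega)$ is the probability that the first action is the first action of $b$. This depends only on $o_1$. ∎

The observation $o_1$ may be an arbitrarily long record collected before the agent starts to act.

### 3.4 Smoothing

Mechanisms may be discontinuous, so both main proofs begin by smoothing them. Let $Y$ be a finite set, and let $\mathcal K$ be the set of strictly positive $Y\times\Omega$ stochastic matrices. Fix a smooth, compactly supported probability density $\rho$ on $\mathcal K$. For a bounded Borel function $F$ whose values are vectors or matrices with rows indexed by $\Omega$, put
$$F^\rho(q)=\int K\,F(q_1K,\dots,q_kK)\,\rho(K)\,dK .$$
This is defined when each $q_i$ lies in
$$\mathcal Q=\{r\in\mathbb R^Y:\ r\cdot\mathbf1=1,\ rK>0\text{ for all }K\in\operatorname{supp}\rho\}.$$
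The set $\mathcal Q$ is convex and relatively open, and contains all probability vectors on $Y$. Call a profile *independent* if its members are linearly independent.

**Lemma 3 (Smoothing Lemma).** *On independent profiles $F^\rho$ is smooth, with local bounds on its derivatives that depend on $F$ only through $\sup|F|$. Smoothing preserves strategyproofness, unanimity and (1). A smoothed share rule sums to $\mathbf1$ at every independent profile.*

*Proof.* Fix an independent $q^0$ and column vectors $z_i$ with $q^0_jz_i=\delta_{ij}$. The matrix $M=I+\sum_iz_i(q_i-q_i^0)$ satisfies $M\mathbf1=\mathbf1$ and $q_i^0M=q_i$. For $q$ near $q^0$, substituting $K'=MK$ gives
$$F^\rho(q)=|\det M|^{1-|\Omega|}\int M^{-1}K'F(q^0K')\,\rho(M^{-1}K')\,dK'.$$
All dependence on $q$ is now through smooth factors.

The preservation claims follow from $K\mathbf1=\mathbf1$ and $q_iF^\rho(q')=\int(q_iK)F(q'K)\rho(K)\,dK$. Finally, for independent $q$ the map $K\mapsto qK$ extends to an affine surjection onto the affine hull of the profiles. Hence null sets have null preimages. ∎

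Call $F$ *proper for $i$* if $p_i\cdot F(p_i',p_{-i})$ is always maximized at $p_i'=p_i$, or is always minimized there. Call a smooth $F$ *stationary for $i$* if $p_i\cdot\partial F=0$ for every directional derivative $\partial$ in $p_i$. Smooth proper functions are stationary, and so are their linear combinations.

Extend a stationary $F$ to be homogeneous of degree zero in each prior. Then $F=\nabla_{p_i}(p_i\cdot F)$, as in Savage's (1971) representation of proper scores. Consequently:

> **(S)** Two functions that are stationary for $i$, and have the same $p_i$-expectation at every independent profile, are equal there.

### 3.5 Bounding the shift in priority

The upper bound rests on an identity that requires three principals.

**Lemma 4 (Three-Principal Lemma).** *Let $k\ge3$. Suppose $s_1,\dots,s_k$ are smooth on the independent profiles in $\mathcal Q^k$ and stationary for every principal. Suppose also that permuting the priors permutes the $s_j$ in the same way. Then, with $\partial_i$ any derivative in $q_i$,*
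$$\partial_1\partial_2\partial_3(s_1-s_2)=0 .$$

*Proof.* Extend homogeneously to the cone over $\mathcal Q$, and fix $q_4,\dots,q_k$. For $F=s_j$, consider the tensor
$$T(y,z_1,z_2,z_3)=\frac{\partial^3F_y}{\partial q_1(z_1)\,\partial q_2(z_2)\,\partial q_3(z_3)} .$$
Since $F$ is a gradient in each $q_i$, the index $y$ can be exchanged with any differentiation index. So $T$ is symmetric in its four indices, and $\partial T/\partial q_i(z)$ is symmetric in its five.

Let $i\ne l$ belong to $\{1,2,3\}$. Differentiating $\sum_yq_l(y)\,\partial F_y/\partial q_l(z_l)=0$ in the other principals' variables shows that contracting $\partial T/\partial q_i$ with $q_l$ in the index $y$ gives zero. By symmetry, so does contraction in the index $z$. Hence $T$ has zero derivative when $q_i$ moves in the direction $q_l$. Also, $T$ is homogeneous of degree $-1$ in each $q_i$.

Fix the three-dimensional span $Z$ of $q_1,q_2,q_3$, and a determinant on $Z$. We have shown that $\det(q_1,q_2,q_3)\,T$ is locally constant on the bases of $Z$ that lie in the cone. Those bases with a given orientation form a connected set. Indeed, up to scaling they are the triangles of that orientation in an open convex planar region, and such triangles can be shrunk and then deformed into one another.

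A cyclic permutation preserves the determinant, so $T$ has the same value at $(q_1,q_2,q_3)$ and $(q_3,q_1,q_2)$. Since $s_1(q_1,q_2,q_3,\dots)=s_2(q_3,q_1,q_2,\dots)$, the tensors of $s_1$ and $s_2$ agree. ∎

**Definition (Separated priors).** A profile is *$\varepsilon$-separated* if there are disjoint events $E_1,\dots,E_k$ with $p_i(E_i)\ge1-\varepsilon$ for all $i$.

At such a profile, obeying $i$ on $E_i$ gives every principal her top with subjective probability at least $1-\varepsilon$.

**Theorem 5 (Factor-two theorem).** *Let $0<\varepsilon<1/2$.*

*(a) There is $m=m(k,\varepsilon)$ with the following property. If $|\Omega|\ge m$, then for every strategyproof, unanimous mechanism there are $\varepsilon$-separated priors and $\{0,1\}$-valued utilities at which some principal's expected utility is at most $2/k+\varepsilon$.*

*(b) For every $\Omega$ there is a strategyproof, unanimous mechanism that, at every $\varepsilon$-separated profile, gives every principal her top with subjective probability at least $(2/k)(1-2\varepsilon)$.*

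The idea of (a) is to let the principals know prefixes of different lengths of one random sequence. Ramsey's theorem lets us assume that their average shares depend only on their ranks. Lemma 4 then forces those shares into an arithmetic progression. A nonnegative progression of $k$ terms with sum 1 has no term above $2/k$.

*Proof of (a).* The case $k=2$ is trivial, so let $k\ge3$. Put $\gamma=\varepsilon/(4k^2)$ and take an integer $n\ge2/\varepsilon$. Partition $[0,1]^k$ into finitely many boxes of side at most $\gamma$. By Ramsey's theorem, there is an $L$ such that every coloring of the $k$-subsets of $\{1,\dots,L\}$ by these boxes has a set of $k+3$ elements whose $k$-subsets all have one color.

Let $Y=\{1,\dots,n\}^L$ and $m=|Y|$. Fix an injection $\iota:Y\to\Omega$, and take $\rho$ supported on matrices with $K(y,\iota(y))\ge1-\varepsilon/2$ for all $y$.

Let $s$ be the share rule from Theorem 1, and let $\bar s$ be the average of $s^\rho$ over all relabelings of the principals. By (1), $\bar s_j$ is stationary for every $i\ne j$. It is stationary for $j$ too, because the shares sum to $\mathbf1$. So Lemma 4 applies.

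Draw $y\in Y$ uniformly. For each *level* $\ell\in\{1,\dots,L\}$, let $q^\ell$ be uniform on the set $B_\ell$ of sequences that agree with $y$ in the first $\ell$ places. These vectors are linearly independent, since their supports are strictly nested. Color the levels $\ell_1>\dots>\ell_k$ by the box containing the probability vector
$$\Big(\mathbb E_y\big[\bar s_r(q^{\ell_1},\dots,q^{\ell_k})(y)\big]\Big)_{r=1}^k .$$
Choose a homogeneous set of $k+3$ levels, and let $\alpha$ be the vector of one of its $k$-subsets.

Fix $1\le r\le k-2$. Assign the highest $r-1$ and the lowest $k-r-2$ of these levels to principals $4,\dots,k$. Call the six remaining levels $h_1>\dots>h_6$. Let principal 1 take level $h_2$ or $h_4$, principal 2 take $h_3$ or $h_5$, and principal 3 take $h_1$ or $h_6$. Every profile in the product of the three corresponding segments is independent. By Lemma 4, the alternating sum of $\mathbb E_y[(\bar s_1-\bar s_2)(y)]$ over the eight corners is zero.

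When principal 3 has level $h_6$, principals 1 and 2 occupy ranks $r$ and $r+1$. Principal 1 ranks higher except at $(h_4,h_3)$. The alternating sum over these four corners is therefore within $8\gamma$ of
$$(1-1+1+1)(\alpha_r-\alpha_{r+1})=2(\alpha_r-\alpha_{r+1}).$$
When principal 3 has level $h_1$, it is within $8\gamma$ of $2(\alpha_{r+1}-\alpha_{r+2})$. Hence
$$|\alpha_r-2\alpha_{r+1}+\alpha_{r+2}|\le8\gamma .$$
So $\alpha_r$ differs from the linear interpolation between $\alpha_1$ and $\alpha_k$ by at most $4\gamma(r-1)(k-r)\le k^2\gamma$. Summing over $r$ gives $1\ge k(\alpha_1+\alpha_k)/2-k^3\gamma$, and thus $\alpha_1\le2/k+\varepsilon/2$.

Let $\ell_1>\dots>\ell_k$ be the levels defining $\alpha$. The first $\ell_1$ symbols of $y$ determine the profile, and the conditional law of $y$ given them is $q^{\ell_1}$. Therefore $\alpha_1=\mathbb E[q^{\ell_1}\cdot\bar s_1]$. This is an average of values $p_i\cdot s_i(p)$, where $p$ is a relabeling of $(q^{\ell_1}K,\dots,q^{\ell_k}K)$ and $i$ holds the best-informed prior.

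Each such $p$ is $\varepsilon$-separated. Use the images under $\iota$ of $B_{\ell_1}$ and of the sets $B_{\ell_j}\setminus B_{\ell_{j-1}}$. Each has probability at least $(1-1/n)(1-\varepsilon/2)\ge 1-\varepsilon$ under the corresponding prior.

The law of $p$ is absolutely continuous. So for some $i$, we have $p_i\cdot s_i(p)\le2/k+\varepsilon$ on a set of separated profiles of positive measure. Give $i$ the utility $e_b$ and everyone else $e_a$, with $a\neq b$, and apply (2). ∎

*Proof of (b).* For $i<l$, let $E=\{\omega:p_i(\omega)>p_l(\omega)\}$ and
$$\beta_{il}=\big(\mathbf1_E-p_l(E)\big)^2-\big(\mathbf1_E-p_i(E)\big)^2,\qquad\beta_{li}=-\beta_{il}.$$
If $i$ reports $p_i'$ and the resulting event is $E'$, her expectation of $\beta_{il}$ is
$$\big(p_i(E')-p_l(E')\big)^2-\big(p_i(E')-p_i'(E')\big)^2 .$$
This is at most $d_{il}^2$, where $d_{il}$ is the total variation distance between $p_i$ and $p_l$. Equality holds when she is truthful. The same calculation applies to $l$ and $\beta_{li}$. Put
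$$s_i=\frac1k+\frac1{k(k-1)}\sum_{l\ne i}\beta_{il}.$$
Since $|\beta_{il}|\le1$, this is an exact share rule. It is honest because, for $j\ne i$, $s_j$ depends on $p_i$ only through $-\beta_{ij}$. At a separated profile $d_{il}\ge1-2\varepsilon$, so
$$p_i\cdot s_i\ \ge\ \frac{1+(1-2\varepsilon)^2}{k}\ \ge\ \frac2k(1-2\varepsilon).$$
Apply Theorem 1(b). ∎

### 3.6 Using a reference prior

The limit $2/k$ disappears if the designer knows a distribution that does not greatly understate the principals' probabilities.

**Proposition 6.** *Fix a prior $\mu$, $\Lambda\ge1$ and $0<\varepsilon<1$. There is an exact honest share rule such that, at every $\varepsilon$-separated profile, each principal with $p_i\le\Lambda\mu$ has $p_i\cdot s_i\ge1-2k\sqrt{\Lambda\varepsilon}$.*

*Proof.* Put $\theta=\sqrt{\Lambda\varepsilon}$, and say that $j$ *claims* $\omega$ if $p_j(\omega)>\theta\mu(\omega)$. Divide each state equally among its claimants, or among everyone if it has none. Let $r_j(\omega)$ be $j$'s portion, and set
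$$s_j=\frac{r_j+\theta(1-\mu\cdot r_j)\mathbf1}{1+(k-1)\theta}.$$
These shares are nonnegative and sum to $\mathbf1$. The expectation $p_i\cdot s_j$ is an increasing affine function of $\sum_\omega(p_i(\omega)-\theta\mu(\omega))\,r_j(\omega)$. A claim by $i\ne j$ can only lower $r_j(\omega)$, so truthful claims minimize every term. This proves (1).

Under $p_i$, principal $i$ fails to claim the state with probability at most $\theta$. The states of $E_i$ claimed by a given rival $j$ have $p_i$-probability at most $(\Lambda/\theta)\,p_j(E_i)\le\theta$. So $i$ is the sole claimant with probability at least $1-k\theta-\varepsilon$. The denominator costs at most a further $(k-1)\theta$, and $\varepsilon\le\theta$. ∎

Taking $\mu$ uniform and $\Lambda=|\Omega|$ shows why Theorem 5(a) needs a large state space. The construction also shows that randomization adds power. Any mixture of Bahel and Sprumont's rules satisfies $\sum_j\sup_ps_j(p)(\omega)\le2$, whereas here that sum tends to $k$ as $\theta\to0$.

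## 4 Conclusion

On the domain studied here, a strategyproof, unanimous agent can still settle bets among its principals. At almost every profile, the only thing it can award is the right to choose the outcome. Over unrestricted priors, even decisive evidence supports a guarantee of only $2/k$ per principal.

### 4.1 Implications for contract design

A contract that allocates authority by forecasts should be checked against (1). Protecting each party's incentive to maximize her own share is not enough, because she may misreport to move authority from an opponent to an ally. Corollary 2 adds that when preferences over plans are unrestricted, bets must be settled before the first contested action.

### 4.2 Implications for shareable AI systems

Two owners with nearly singular priors can each expect almost full control of a strategyproof shared system. For three or more owners, this guarantee requires an additional assumption. Proposition 6 shows that an agreed reference prior can suffice.

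### 4.3 Future work

Theorem 5(a) concerns the worst-off principal, and its proof needs a very large state space. We have not determined the corresponding bound for average welfare, or the smallest possible $m$. It would also be useful to know which compromises become possible when utilities are partly verifiable or additive over time.

## 5 Appendix

This appendix proves Theorem 1(a). We first prove it for smoothed mechanisms, by induction on $k$, and then remove the smoothing.

### 5.1 Two lemmas about pairs of principals

The first lemma is Hylland's theorem for two principals. We include a proof for completeness.

**Lemma 7.** *If a lottery $L(u,v)$ on $X$ is strategyproof and unanimous as a function of two utilities, then $L(u,v)=\lambda e_{t(u)}+(1-\lambda)e_{t(v)}$ for a constant $\lambda$.*

*Proof.* The function $V(z;v)=\sup_uL(u,v)z$ is convex in $z\in\mathbb R^X$. It has subgradient $L(z,v)$ whenever $z$ is a utility.

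Take $v,v'\in C_c$, and put $D=V(\cdot;v')-V(\cdot;v)$ and $\Delta=L(z,v')-L(z,v)$. The second principal's incentives give $\Delta v'\ge0\ge\Delta v$. If $z$ has distinct coordinates, then $z+\tau v'$ and $z+\tau v$ are utilities for all but finitely many $\tau$. So $D(z+\tau v')$ is nondecreasing in $\tau$ and $D(z+\tau v)$ is nonincreasing. Both vanish for large $\tau$, by unanimity. Hence $D(z)=0$, and $D\equiv0$ by continuity.

Thus for almost every $u$, $L(u,v)=\nabla V(u;v)$ depends on $v$ only through its top. The same holds with the roles exchanged. It follows that $V(\cdot;v)$ is linear on each $C_a$, so $L$ has a single value $L^{ac}$ on $C_a\times C_c$.

Continuity of $V$ across $W_{ab}$ makes $L^{ac}-L^{bc}$ a multiple of $e_a-e_b$. Taking $b=c$ gives $L^{ac}=\lambda_{ac}e_a+(1-\lambda_{ac})e_c$. For distinct $a,b,c$ we get $\lambda_{ac}=\lambda_{bc}$, and symmetrically $\lambda_{ac}=\lambda_{ab}$. Since $|X|\ge3$, all these numbers agree. ∎

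The second lemma carries information from common priors to differing priors.

**Lemma 8 (Sign Lemma).** *Let $I$ be an open line segment of priors. Let $G(p,p')$ be a linear combination of bounded vector-valued functions on $I^2$, each proper in each variable and smooth off the diagonal. Suppose that $p\cdot G(p,p)=0$ on the diagonal, and that $p\cdot G(p,p')\ge0$ and $p'\cdot G(p,p')\ge0$ off it. Then both expectations vanish everywhere.*

*Proof.* Parametrize $p=p^0+\sigma d$ and $p'=p^0+\tau d$. Put $G_0=p^0\cdot G$ and $G_1=d\cdot G$, so that the two expectations are $U=G_0+\sigma G_1$ and $U'=G_0+\tau G_1$. By symmetry it suffices to consider $\sigma>\tau$.

Stationarity gives $\partial_\sigma G_0=-\sigma\,\partial_\sigma G_1$ and $\partial_\tau G_0=-\tau\,\partial_\tau G_1$. Cross-differentiating yields $\partial_\sigma\partial_\tau G_1=0$. So $G_1=\alpha(\sigma)-\beta(\tau)$, with $\alpha$ and $\beta$ smooth. Also $\partial_\sigma U=\partial_\tau U'=G_1$.

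The truthful expectation of a bounded proper function is Lipschitz in the corresponding prior, being a supremum or infimum of uniformly Lipschitz functions. We may therefore integrate from the diagonal:
$$U=\int_\tau^\sigma\big(\alpha(r)-\beta(\tau)\big)\,dr,\qquad U'=\int_\tau^\sigma\big(\beta(r)-\alpha(\sigma)\big)\,dr .$$
Since $U-U'=(\sigma-\tau)G_1$, we get $\int_\tau^\sigma(\alpha-\beta)=0$, and so $\alpha=\beta$. On short intervals, $U\ge0$ now forces the derivative of $\alpha$ to be nonnegative, and $U'\ge0$ forces it to be nonpositive. Hence $\alpha$ is constant and $U=U'=0$. ∎

### 5.2 Lotteries and limits

Here and in Section 5.3, priors are strictly positive vectors on $Y$, where $|Y|\ge k$. Unless stated otherwise, identities between functions are asserted at all independent profiles.

Let $\psi$ be a family of acts, indexed by reports, that is strategyproof for $i$. Assume it is smooth on independent profiles, with derivative bounds that are locally uniform over utilities.

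**Lemma 9.** *If $p_i\psi$ does not depend on $u_i$ within an open set $O$ of utilities, then for $u_i\in O$ every column of $\psi$ is stationary for $i$, and $\psi$ does not depend on $u_i\in O$.*

*Proof.* Fix $u_i\in O$. The report $(p_i,u_i)$ is optimal for every type $(p_i,v)$ with $v\in O$. So $\psi v$ is proper for $i$. These $v$ span $\mathbb R^X$, which gives stationarity. Now apply (S). ∎

Fix the other principals' reports. For $v\in\mathbb R^X$, let $V_i(p_i,v)$ be the supremum of $p_i\psi v$ over $i$'s reports. This is continuous in $v$. Call a lottery $L$ *available* if $Lv\le V_i(p_i,v)$ for all $v$. Any limit of lotteries that $i$ can obtain is available.

For $w\in W_{ab}$, say that $i$ *leans to $b$ from $w$* when we pass to the limit
$$D=\lim_{\delta\to0}\psi\big|_{u_i=w+\delta e_b}$$
along a fixed nonprincipal ultrafilter on $\delta=1,\tfrac12,\tfrac13,\dots$. The limit exists at every profile. It retains the derivative bounds by Arzelà–Ascoli, and it retains the other principals' incentive inequalities. Moreover:

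> **(L)** The lottery $p_iD$ maximizes $Lw$ among available lotteries, and has the largest $L(b)$ among the maximizers.

To see this, let $L_\delta$ be the lottery obtained at $\delta$. Every available $L$ satisfies $Lw+\delta L(b)\le L_\delta w+\delta L_\delta(b)$. The limit gives the first assertion. If $L$ is a maximizer, then $L_\delta w\le Lw$, so $L(b)\le L_\delta(b)$.

### 5.3 Smoothed mechanisms

**Proposition 10.** *Let $\phi=\varphi^\rho$, where $\varphi$ is strategyproof and unanimous. There are functions $s_j$, stationary for every principal, such that $\phi(p,u)=\sum_js_j(p)[t_j]$ for all independent $p$ and all $u$.*

*Proof.* We use induction on $k$. For one principal the claim is unanimity.

*Merging* two principals means requiring them to submit the same report. This preserves unanimity. It preserves strategyproofness, because their common report can be changed in two single-principal steps, neither of which benefits their common true type. It also commutes with smoothing. So the proposition holds for every merged mechanism.

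**Step 1: Two outcomes.** Suppose that $p_{-i}$ is independent, $p_i$ is arbitrary, and all tops other than $i$'s lie in $\{a,c\}$. By copying another principal's report, $i$ can obtain an act supported on $\{a,c\}$, by the induction hypothesis.

Let $i$ lean to $a$ or to $c$ from $w\in W_{ac}$. By (L) and the full support of $p_i$, the limit has the form $g[a]+(\mathbf1-g)[c]$. By (L) again, $g$ is proper for $i$, and $p_i\cdot g$ does not depend on $w$.

For $l\ne i$, strategyproofness makes $g$ proper for $l$, and makes $p_l\cdot g$ depend on $u_l$ only through its top. By Lemma 9 and (S), on independent profiles $g$ depends only on $p$, on $i$, and on the set $S$ of principals favoring $a$. Write it as $g_i^{ac}(S)$.

**Step 2: A common prior for two principals.** Suppose $p_i=p_l$ and $p_{-i}$ is independent. Fix all utilities except $u_i$ and $u_l$, and put $L(u_i,u_l)=p_i\phi$. By induction, $L(v,v)=B+\lambda e_{t(v)}$ for a fixed vector $B$ and some $\lambda\ge0$.

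Changing reports one at a time gives $L(u_i,u_l)v\le L(v,v)v$ for every utility $v$. So $L$ takes values in the simplex with vertices $B+\lambda e_x$. If $\lambda>0$, then $(L-B)/\lambda$ is a strategyproof lottery rule. It is unanimous because either principal can copy the other. By Lemma 7,
$$p_i\phi=B+\lambda_ie_{t_i}+\lambda_le_{t_l}, \tag{3}$$
where $B,\lambda_i,\lambda_l$ do not depend on $u_i,u_l$. This also holds trivially if $\lambda=0$.

**Step 3: It does not matter who leans.** For $S=\varnothing$ or $S=N$ this is unanimity. Otherwise, take $i\in S$ and $l\notin S$. Fix utilities with the corresponding tops, and put $G=g_l^{ac}(S)-g_i^{ac}(S)$.

At an independent profile, the lottery given by $g_i^{ac}(S)$ is available to $i$ against every $u_l\in C_c$. Letting $l$ lean to $c$ shows that $p_i\cdot G\ge0$. Exchanging the roles, and recalling that $l$ prefers $c$, gives $p_l\cdot G\ge0$.

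Now let both priors range over an open segment containing $p_i$ and $p_l$. Off the diagonal the profile remains independent. Step 1 gives properness on the whole square. On the diagonal, (3) shows that both terms of $G$ have expectation $B(a)+\lambda_i$. By Lemma 8 and (S), $G=0$ on independent profiles.

Since this holds for every $i\in S$ and $l\notin S$, we may drop the subscript. Note that
$$g^{ac}(S)+g^{ca}(N\setminus S)=\mathbf1. \tag{4}$$

**Step 4: A third outcome.** Let $\psi$ be the family obtained when a principal $h$ leans to $a$ from $W_{ac}$. Fix $i\ne h$ and $b\notin\{a,c\}$, and let $R=N\setminus\{h,i\}$. We prove three facts about $\psi$. The first two also hold with $c$ in place of $a$, by the same proofs.

*Jump. Suppose $\psi$ has a single value $A=A(p)$ for $u_i\in C_a$. If $i$ leans to $b$ from $W_{ab}$, the limit has the form*
$$D=A+\xi^{ab}[b]-\xi^{ab}[a].$$
*Moreover, $p_i\cdot\xi^{ab}$ is the largest $\eta$ for which $p_iA+\eta(e_b-e_a)$ is available.*

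We have $V_i(p_i,v)=p_iAv$ on the closure of $C_a$. Taking $v=-e_x$ shows that every available $L$ satisfies
$$L(x)\ge(p_iA)(x)\qquad\text{for }x\ne a. \tag{5}$$
At the chosen $w\in W_{ab}$ we have $p_iDw=p_iAw$. Together with (5), this forces $p_iD$ and $p_iA$ to agree outside $\{a,b\}$. So $p_iDv=p_iAv=V_i(p_i,v)$ for every $v\in W_{ab}$. Both $Dv$ and $Av$ are therefore proper for $i$, and they are equal by (S). Since $W_{ab}$ spans the hyperplane $v(a)=v(b)$, the stated form follows. The last assertion is (L).

*Transport. Let $l\in R$ and $\mathcal T\subseteq X$. Suppose the hypothesis of Jump holds whenever $t_l\in\mathcal T$, with $A$ depending on $u_l$ only through $t_l$. Among these $u_l$, the function $\xi^{ab}$ has one value for $u_l(a)>u_l(b)$ and one value for $u_l(a)<u_l(b)$. If the two values agree, it has that value at ties as well.*

Both $A$ and $D$ are strategyproof for $l$, where for other tops we define $A$ using one fixed $u_i\in C_a$. Within a cone $C_x$ with $x\in\mathcal T$, her utility report affects her payoff from $D$ only through
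$$(p_l\cdot\xi^{ab})\,\big(u_l(b)-u_l(a)\big). \tag{6}$$
So one strict sign maximizes $p_l\cdot\xi^{ab}$ over $C_x$, and the other minimizes it. By Lemma 9, applied to $A$ and $D$, $\xi^{ab}$ is constant in $u_l$ and stationary for $l$ on each strict sign class in $C_x$.

Expression (6) is also the difference between her optimal values under $D$ and under $A$, which is continuous in her utility. If two cones both allow a given strict sign, their common wall contains a point with that sign. Approaching this point from both sides and applying (S) shows that the values of $\xi^{ab}$ agree.

Finally, a cone containing ties contains both strict signs. If their values agree, then $p_l\cdot\xi^{ab}$ is constant on the whole cone, and Lemma 9 applies again.

*Simplex. Suppose $\psi$ equals $A$ for $u_i\in C_a$ and equals $A+\zeta[c]-\zeta[a]$ for $u_i\in C_c$. Then every available lottery lies in the simplex with vertices $p_iA+(p_i\cdot\zeta)(e_x-e_a)$, $x\in X$. In particular, $p_i\cdot\xi^{ab}\le p_i\cdot\zeta$.*

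The vector $-e_a$ lies in the closure of $C_c$, which gives $L(a)\ge(p_iA)(a)-p_i\cdot\zeta$. Combine this with (5).

**Step 5: Additivity.** Take any $h\ne i$, and first let everyone in $R$ have top $a$. Then $A=\mathbf1[a]$ and $\zeta=g^{ca}(\{i\})$. By Step 1, the lottery given by $g^{ba}(\{i\})$ is available to $i$ against every $u_h\in C_a$. It therefore remains available when $h$ leans. By Jump and Simplex,
$$p_i\cdot g^{ba}(\{i\})\ \le\ p_i\cdot\xi^{ab}\ \le\ p_i\cdot g^{ca}(\{i\}).$$
Exchanging $b$ and $c$ shows that equality holds throughout. By (S), the function $s_i^a=g^{ca}(\{i\})$ does not depend on $c$. We also have
$$p_i\cdot\xi^{ab}=p_i\cdot s_i^a\qquad\text{when everyone in }R\text{ has top }a. \tag{7}$$

Now let $i\in S\ne N$, and choose $h\notin S$. Give the members of $S\setminus\{i\}$ top $c$, with $a$ preferred to $b$. Give the rest of $R$ top $a$. By Transport with $\mathcal T=\{a,c\}$, moving the members of $S\setminus\{i\}$ to top $a$, one at a time, leaves $\xi^{ab}$ unchanged. So (7) and Simplex give
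$$p_i\cdot\big(g^{ca}(S)-g^{ca}(S\setminus\{i\})-s_i^a\big)\ge0. \tag{8}$$

We claim that $g^{ca}(S)=\sum_{j\in S}s_j^a$ for $S\ne N$. This is clear for $|S|\le1$. Proceed by induction on $|S|$. For distinct $i,l\in S$, put
$$G=g^{ca}(S)-g^{ca}(S\setminus\{i\})-g^{ca}(S\setminus\{l\})+g^{ca}(S\setminus\{i,l\}).$$
The induction hypothesis and (8) give $p_i\cdot G\ge0$ and $p_l\cdot G\ge0$.

Define all four terms with $i$ leaning, and with the same utilities outside $\{i,l\}$. As in Step 3, they are then proper on the whole square over a segment containing $p_i$ and $p_l$. By (3), $G$ has expectation zero on the diagonal. Lemma 8 and (S) give $G=0$, proving the claim.

By (4), $s_i^a+\sum_{j\ne i}s_j^c=\mathbf1$ whenever $a\ne c$. Given $a$ and $b$, choosing $c$ different from both shows that $s_i^a=s_i^b$. Call this function $s_i$. Then $\sum_js_j=\mathbf1$, and $g^{ca}(S)=\sum_{j\in S}s_j$ for every $S$. By Step 1, each $s_j$ is stationary for every principal.

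**Step 6: The formula when one principal leans.** Let $h=1$ lean to $a$ from any point of $W_{ac}$. We show that
$$\psi=s_1[a]+\sum_{j\ne1}s_j[t_j] \tag{9}$$
by induction on the number $r$ of tops outside $\{a,c\}$. Step 5 covers $r=0$.

For $r\geq1$, choose $i$ with top $b\notin\{a,c\}$. Whenever at most $r-1$ members of $R$ have tops outside $\{a,c\}$, equation (9) holds for $u_i\in C_a\cup C_c$. So Step 4 applies, with $\zeta=s_i$. Call such a profile $u_R$ *good* if (9) also holds for all $u_i\in C_b$.

If $u_R$ is good, then $\xi^{ab}=\xi^{cb}=s_i$. Conversely, suppose one of these two jumps has the same $p_i$-expectation as $s_i$. Then the vertex of the simplex corresponding to $b$ is available. It is the unique best point of the simplex for every $u_i\in C_b$, so $i$ receives it. Lemma 9 and (S) then give (9), and $u_R$ is good.

By (7), $u_R$ is good when all its tops are $a$. Starting there, change the members $l\in R$ to their intended utilities, one at a time. For each change, apply Transport with $\mathcal T$ consisting of $a$, $c$ and her intended top.

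- Goodness at one $u_l\in C_a$ gives $\xi^{ab}=s_i$ whenever $u_l(a)>u_l(b)$. So some $u_l\in C_c$ is good.
- All utilities in $C_c$ prefer $c$ to $b$. Transport for $\xi^{cb}$ therefore makes all of them good.
- Some of these have $u_l(a)<u_l(b)$. So $\xi^{ab}=s_i$ for both signs, and hence for every $u_l$ with top in $\mathcal T$.

Each change preserves goodness, which proves (9).

**Step 7: The last principal.** Return to $\phi$ and fix $u_{-1}$. Put $B=p_1\sum_{j\ne1}s_j[t_j]$ and $\lambda=p_1\cdot s_1$. By (9) and (L), every lottery $B+\lambda e_a$ is available to principal 1, and
$$V_1(p_1,w)=Bw+\lambda\max_xw(x)$$
on every wall. Each $-e_x$ lies in the closure of a wall, because $|X|\ge3$. So every available lottery satisfies $L\ge B$.

For $u_1\in C_a$, the unique best lottery satisfying this inequality is $B+\lambda e_a$. Hence $p_1\phi=B+\lambda e_a$. Lemma 9 and (S) give $\phi=\sum_js_j[t_j]$. ∎

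### 5.4 Proof of Theorem 1(a)

Fix $a\ne b$. Let $u^{(j)}$ give principal $j$ the utility $e_b$ and everyone else $e_a$. For the original mechanism, define
$$s_j(p)=\mathbf1-\varphi(p,u^{(j)})\,e_a .$$
At $u^{(j)}$, each $i\ne j$ has expected utility $1-p_i\cdot s_j$. So strategyproofness gives (1) everywhere.

Take $|Y|\ge\max(k,|\Omega|)$. Evaluating at $u^{(j)}$ shows that the weights of $\varphi^\rho$ in Proposition 10 are the $s_j^\rho$. Fix $u$, and put $F(p)=\varphi(p,u)-\sum_js_j(p)[t_j]$. For every independent profile $q$ of priors on $Y$ and every $\rho$,
$$\int K\,F(qK)\,\rho(K)\,dK=0 .$$
Hence $KF(qK)=0$ for almost every $K\in\mathcal K$. Almost every $K$ has full column rank, so $F(qK)=0$ for almost every $K$. By Fubini's theorem, $F=0$ almost everywhere on the open set $q\mathcal K$.

Countably many such sets cover all profiles. Given $p$, take $K^0\in\mathcal K$ whose first $k$ rows are $p_1,\dots,p_k$. Let $M=(1-\eta)I+\eta J$, where $J$ has all entries $1/|Y|$ and $\eta>0$ is a small rational. Let $q$ consist of the first $k$ rows of $M$. Then $M^{-1}K^0\in\mathcal K$ and $qM^{-1}K^0=p$.

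This proves (2) for almost every $p$. Taking row sums gives $\sum_js_j=\mathbf1$ almost everywhere, so $s$ is an honest share rule. ∎

## References

Bahel, E., and Sprumont, Y. (2020). Strategyproof choice of social acts. *American Economic Review* 110, 596–627.

Barberà, S., Bogomolnaia, A., and van der Stel, H. (1998). Strategy-proof probabilistic rules for expected utility maximizers. *Mathematical Social Sciences* 35.

Critch, A. (2017). Toward negotiable reinforcement learning: shifting priorities in Pareto optimal sequential decision-making. arXiv:1701.01302.

Critch, A., and Russell, S. (2017). Servant of many masters: Shifting priorities in Pareto-optimal sequential decision-making. arXiv:1711.00363.

Desai, N., Critch, A., and Russell, S. (2018). Negotiable reinforcement learning for Pareto optimal sequential decision-making. *NeurIPS*.

Devroye, L., and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

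Dutta, B., Peters, H., and Sen, A. (2007). Strategy-proof cardinal decision schemes. *Social Choice and Welfare* 28, 163–179. Erratum: 30 (2008), 701–702.

Gibbard, A. (1977). Manipulation of schemes that mix voting with chance. *Econometrica* 45.

Harsanyi, J. (1955). Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. *Journal of Political Economy* 63.

Hylland, A. (1980). Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies. Unpublished manuscript.

Kilgour, D. M., and Gerchak, Y. (2004). Elicitation of probabilities using competitive scoring rules. *Decision Analysis* 1.

Lambert, N., Langford, J., Wortman, J., Chen, Y., Reeves, D., Shoham, Y., and Pennock, D. (2008). Self-financed wagering mechanisms for forecasting. *ACM Conference on Electronic Commerce*.

Nandeibam, S. (2013). The structure of decision schemes with cardinal preferences. *Review of Economic Design* 17.

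Panda, A., and Pramanik, A. (2026). Obviously strategy-proof choice of social acts. arXiv:2605.30515.

Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association* 66.

Sen, A. (2011). The Gibbard random dictatorship theorem: a generalization and a new proof. *SERIEs* 2.

Witkowski, J., Freeman, R., Wortman Vaughan, J., Pennock, D., and Krause, A. (2023). Incentive-compatible forecasting competitions. *Management Science* 69. arXiv:2101.01816.
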